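# Acceleration by prescribed nonnegative weights is incompatible with convergence on pseudoconvex problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are added to methods for pseudomonotone variational inequalities in order to gain speed while keeping convergence. We show that these aims conflict, even for gradients. Consider any method that subtracts past gradients from the starting point with prescribed nonnegative weights. If it improves on the order $1/k$ in smooth convex minimization, then its iterates are unbounded for some pseudoconvex function on $\ell^2$ that has minimizers and a Lipschitz, sequentially weakly continuous gradient. For the inertial subgradient-extragradient method, we determine exactly which sequences of inertial factors in $[0,1]$ give weak convergence on all such problems with a sufficiently small constant step. If the factors tend to $1$, then for any constant step both this method and Nesterov's method can be unbounded on the real line, with a unique minimizer. Finally, we give a method with one adaptive test and one projection onto the feasible set per iteration. It converges weakly for all solvable variational inequalities with a pseudomonotone, Lipschitz, sequentially weakly continuous operator, and it has rate $O(1/k^2)$ when the operator is the gradient of a convex function.

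**Key Words and Phrases:** Variational inequalities, pseudomonotonicity, pseudoconvexity, inertial extrapolation, Nesterov acceleration, subgradient-extragradient method.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 65K15, 90C26.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\Omega\subset H$ be nonempty, closed and convex. Given $F:H\to H$, we write $VI(\Omega,F)$ for the set of points $z\in\Omega$ with

$$\langle Fz,q-z\rangle\ge 0,\qquad \forall q\in\Omega. \tag{1.1}$$

The metric projection $P_\Omega$ is nonexpansive and satisfies $\langle x-P_\Omega x,q-P_\Omega x\rangle\le0$ for $q\in\Omega$. We put $s_+=\max\{s,0\}$.

**Definition 1.1.** Let $F:H\to H$, and let $f:H\to\mathbb R$ be differentiable.

(i) $F$ is *pseudomonotone* if $\langle Fp,q-p\rangle\ge0$ implies $\langle Fq,q-p\rangle\ge0$.

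(ii) $f$ is *pseudoconvex* if $\langle\nabla f(p),q-p\rangle\ge0$ implies $f(q)\ge f(p)$.

(iii) $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

A differentiable function is pseudoconvex exactly when its gradient is pseudomonotone [1]. In that case $VI(\Omega,\nabla f)$ is the set of minimizers of $f$ on $\Omega$.

When $\Omega=H$, many first-order methods take the following form.

**Definition 1.2.** Fix $L>0$. A *method with prescribed nonnegative weights* is a recursion

$$x_k=x_0-\sum_{j<k}h_{k,j}\nabla f(x_j),\qquad k\ge1, \tag{1.2}$$

where the numbers $h_{k,j}\ge0$ may depend on $L$ but not otherwise on $f$ or $x_0$. Its *convex error* is

$$\operatorname{err}_k=\sup\Big\{\min_{j\le k}f(x_j)-\min f\Big\},$$

the supremum being over all $x_0\in\mathbb R$ and all $L$-smooth convex $f:\mathbb R\to\mathbb R$ with a minimizer within distance $1$ of $x_0$. The method is *accelerated* if $\liminf_k k\operatorname{err}_k=0$.

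The sequence $(x_k)$ lists all points the method produces, including extrapolated ones, and the memory is unrestricted. Any method with an $o(1/k)$ worst-case guarantee for smooth convex minimization, even along a subsequence, is accelerated in this sense.

## 2. Relation to the previous work

Censor, Gibali and Reich [2] replaced the second projection of Korpelevich's method [3] by a projection onto a half-space. From a point $q$, their step computes

$$\begin{cases}u=P_\Omega(q-\gamma Fq),\\ p=P_S(q-\gamma Fu),\quad S=\{x\in H:\langle q-\gamma Fq-u,x-u\rangle\le0\}.\end{cases} \tag{2.1}$$

We abbreviate this as $(u,p)=\operatorname{Step}(q)$. Vuong [4] proved weak convergence of the extragradient method for pseudomonotone, Lipschitz, sequentially weakly continuous operators.

Our starting point is the paper of Liu, Petruşel, Qin and Yao [5]. They apply (2.1) at $q_k=p_k+\phi_k(p_k-p_{k-1})$ and obtain weak convergence for nondecreasing factors, under a condition that forces $\phi_k<0.225$. They have two aims: acceleration through inertia, in the spirit of Polyak [6], and the passage from convex to pseudoconvex optimization. Their evidence for acceleration is numerical. We ask whether both aims can be guaranteed at once.

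For convex functions, speed and convergence are compatible. Nesterov's factors $\phi_k\to1$ give the rate $O(1/k^2)$ [7], and the iterates converge weakly [8, 9, 10, 11]. Nonconvergent trajectories of the continuous-time model have recently been found under weaker damping [12, 13]. For quasiconvex functions, convergence is known for steepest descent [14] and for the heavy ball equation with constant friction [15]. The accelerated schemes for nonconvex minimization in [16, 17] give stationarity, using a boundedness assumption or comparisons of function values.

Other drawbacks of momentum are known. The heavy ball method can cycle [18], fast methods accumulate oracle errors [19], and Nesterov's method is sensitive to its initial point [20]. These results do not decide whether some accelerated method, given exact gradients, converges on all pseudoconvex problems.

We prove the following.

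- No accelerated method with prescribed nonnegative weights stays bounded on all solvable smooth pseudoconvex problems in $\ell^2$ (Theorem 3.1).
- For gradient operators and small constant steps, one explicit condition on $(\phi_k)\subset[0,1]$ is necessary and sufficient for the method of [5] to converge on every problem satisfying the assumptions of [5] (Theorem 3.2). For nondecreasing factors it reads $\sup\phi_k<1$.
- If $\phi_k\to1$, this method and Nesterov's method already fail in dimension one, for every constant step (Theorem 3.3).
- One adaptive test gives both the rate $O(1/k^2)$ for convex minimization and weak convergence under the assumptions of [5] (Theorem 3.4).

The sums in our condition were used for convex problems by Attouch and Cabot [9]. The accelerated phase of our last algorithm follows Monteiro and Svaiter [21]. The new ingredient there is the test, which uses no function values and therefore also applies when $F$ is not a gradient.

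## 3. Algorithm and convergence

As in [5], the standing assumptions are:

- $\Omega$ is a nonempty closed convex subset of $H$, and $VI(\Omega,F)\ne\emptyset$;
- $F:H\to H$ is pseudomonotone, $L$-Lipschitz and sequentially weakly continuous.

All our counterexamples satisfy them. With a constant step, the method of [5] is as follows.

**Algorithm 3.1** (inertial subgradient-extragradient method)

```
Input: γ > 0, factors φ_k ∈ [0,1], points p_0, p_1 ∈ H.
for k = 1, 2, ... do
    q_k := p_k + φ_k (p_k − p_{k−1})
    (u_k, p_{k+1}) := Step(q_k)
end for
```

For $\Omega=H$, $F=\nabla f$ and $p_0=p_1$, this is one instance of (1.2). Our main theorem covers all instances.

**Theorem 3.1.** *Fix $L>0$ and a method with prescribed nonnegative weights.*

*(i) If $\sup_{k,j}h_{k,j}=\infty$, there is an $L$-smooth pseudoconvex function $f:\ell^2\to\mathbb R$, with minimizers and with sequentially weakly continuous gradient, for which the iterates from $x_0=0$ are unbounded.*

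*(ii) If $h_{i,j}\le B$ for all $j<i\le k$, then $\operatorname{err}_k\ge L/(4LBk+4)$.*

*Consequently, every accelerated method of this form has unbounded iterates on a function as in (i).*

We prepare the proof with two lemmas. Replacing $h_{k,j}$ by $Lh_{k,j}$ and $f$ by $f/L$, we may assume $L=1$ in (i). The counterexample will be an increasing transform of the fixed convex function

$$G(x)=\frac12\sum_{m\ge1}2^{-m}\big(2^{-m}-x(m)\big)_+^2,\qquad x=(x(m))_{m\ge1}\in\ell^2 .$$

Let $\mathcal T$ be the convex set of $\frac12$-Lipschitz functions $\theta:[0,\infty)\to\mathbb R$ that are constant on $[1,\infty)$ and satisfy $0\le\theta(t)\le t/4$. Call $\theta$ *positive* if $\theta(t)>0$ for all $t>0$. Put

$$f_\theta(x)=\int_0^{G(x)}\theta(t)\,dt .$$

The *orbit of $\theta$* is the sequence (1.2) for $f_\theta$ with $x_0=0$.

**Lemma 3.1.** *For $\theta\in\mathcal T$, the function $f_\theta$ is $1$-smooth, has a minimizer, and has a sequentially weakly continuous gradient. It is pseudoconvex if $\theta$ is positive. Along the orbit, the levels $G_k=G(x_k)$ satisfy*

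$$\|x_k\|\ge\sum_{j<k}h_{k,j}\,\theta(G_j)\,G_j, \tag{3.1}$$

$$1\ge G_k\ge\omega\Big(\sum_{j<k}h_{k,j}\,\theta(G_j)\Big), \tag{3.2}$$

*where $\omega(A)=\frac12\sum_m8^{-m}(1-2^{-m}A)_+^2$ is positive and nonincreasing.*

*Proof.* We have $\nabla G(x)(m)=-2^{-m}(2^{-m}-x(m))_+$. Hence $\nabla G$ is $\frac12$-Lipschitz and $\|\nabla G\|^2\le G$. Along a segment traversed at unit speed, $\nabla f_\theta=\theta(G)\nabla G$ is Lipschitz. Its derivative has norm at most $\frac14\cdot\frac12+\frac12\le1$ almost everywhere, because $\theta\le\frac14$ and $\theta$ varies only on $[0,1]$. So $f_\theta$ is $1$-smooth.

The point $x^*=(2^{-m})_m$ minimizes $f_\theta$. A weakly convergent sequence is bounded and converges coordinatewise. Since $2^{-m}\to0$, both $G$ and $\nabla G$ converge in norm along it, and so does $\nabla f_\theta$.

Let $\theta$ be positive and $f_\theta(y)<f_\theta(x)$. Then $0\le G(y)<G(x)$, so $\theta(G(x))>0$. Convexity of $G$ gives $\langle\nabla f_\theta(x),y-x\rangle<0$. Thus $f_\theta$ is pseudoconvex.

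Since the weights are nonnegative, so are all coordinates of all iterates. Therefore $G_j\le G(0)\le1$ and $(2^{-m}-x_j(m))_+\le2^{-m}$. It follows that

$$\langle x^*,-\nabla G(x_j)\rangle\ge2G_j,\qquad -\nabla G(x_j)(m)\le4^{-m}.$$

The first inequality and $\|x^*\|\le1$ give (3.1). The second gives $x_k(m)\le4^{-m}\sum_{j<k}h_{k,j}\theta(G_j)$, and hence (3.2). ∎

**Lemma 3.2.** *Suppose that $\sup h_{k,j}=\infty$. Let $\theta\in\mathcal T$ be positive, $\tau\in(0,1]$ and $M>0$. Then some positive member of $\mathcal T$ agrees with $\theta$ on $[\tau,\infty)$ and has an orbit that leaves the ball $\|x\|\le M$.*

*Proof.* Suppose not. Each iterate varies continuously along segments in $\mathcal T$, and every proper convex combination with $\theta$ is positive. So $\|x_k\|\le M$ holds for all $k$ and for *every* member of $\mathcal T$ that agrees with $\theta$ on $[\tau,\infty)$.

One such member is

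$$\bar\theta(t)=\min\{\theta(t),\tfrac12(t-\tau/2)_+\}.$$

It vanishes on $[0,\tau/2]$. By (3.1), its orbit satisfies $\sum_jh_{k,j}\bar\theta(G_j)\le2M/\tau$. By (3.2), this orbit has $G_k\ge2t_*$ for all $k$, where

$$t_*=\tfrac12\min\{\tau/2,\ \omega(2M/\tau)\}>0 .$$

Now insert a bump below all these levels, and join the result to $\theta$:

$$\theta_0(t)=\bar\theta(t)+\tfrac14\big(t_*-|t-t_*|\big)_+,\qquad \theta_s=(1-s)\theta_0+s\theta\quad(0\le s\le1).$$

Each $\theta_s$ lies in $\mathcal T$ and agrees with $\theta$ on $[\tau,\infty)$. Also $\theta_s(t_*)\ge\theta(t_*)$, since $\theta_0(t_*)=t_*/4$. Write $G_j^s$ for the levels of the orbit of $\theta_s$. The functions $\theta_0$ and $\bar\theta$ agree on $[2t_*,\infty)$, so they have the same orbit. Hence $G_j^0\ge2t_*$ for all $j$.

Let $\delta=\min\{t\theta(t):t_*\le t\le1\}>0$, and fix any $j$. If $G_j^1\ge t_*$, take $s=1$. Otherwise the intermediate value theorem gives an $s$ with $G_j^s=t_*$. In both cases $\theta_s(G_j^s)G_j^s\ge\delta$. By (3.1),

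$$M\ge h_{k,j}\,\delta\qquad\text{for all }k>j .$$

As $\delta$ does not depend on $j$, the weights are bounded, a contradiction. ∎

*Proof of Theorem 3.1.* (i) Start with $\theta^{(0)}(t)=\frac14\min\{t,1\}$ and $\tau_1=1$. For $i\ge1$, Lemma 3.2 gives a positive $\theta^{(i)}\in\mathcal T$ that equals $\theta^{(i-1)}$ on $[\tau_i,\infty)$ and whose orbit has $\|x_{k_i}\|>i$ for some $k_i$. By (3.2), we can choose $\tau_{i+1}\in(0,\tau_i/2]$ below the levels $G_0,\dots,G_{k_i}$ of that orbit.

The functions $\theta^{(i)}$ stabilize on each interval $[\tau,\infty)$ with $\tau>0$. Their limit $\theta$ is therefore a positive member of $\mathcal T$. Its orbit coincides with that of $\theta^{(i)}$ up to time $k_i$, so it is unbounded. By Lemma 3.1, $f_\theta$ has the required properties.

(ii) We use the Huber function, as in [22]. Let $\delta=1/(2LBk+2)$. Put $f(x)=Lx^2/2$ for $|x|\le\delta$ and $f(x)=L\delta|x|-L\delta^2/2$ otherwise. From $x_0=1$, induction gives $x_i\ge1-BiL\delta\ge\frac12+\delta$ for $i\le k$. Thus $f(x_i)\ge L\delta/2$. ∎

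We next determine how much inertia Algorithm 3.1 tolerates. Put

$$K(k,j)=\phi_{j+1}\cdots\phi_k,\qquad K(j,j)=1,\qquad T=\sup_{j\ge1}\sum_{k\ge j}K(k,j)\in[1,\infty].$$

**Theorem 3.2.** *Let $(\phi_k)$ be any sequence in $[0,1]$.*

*(i) Suppose that $T<\infty$ and $0<\gamma L\le1/(60T^2)$. If $F=\nabla f$ satisfies the standing assumptions, then for all $p_0,p_1$ the sequences $(p_k)$, $(q_k)$, $(u_k)$ of Algorithm 3.1 converge weakly to the same minimizer of $f$ on $\Omega$.*

*(ii) Suppose that $T=\infty$. For all $\gamma,L>0$ there is a gradient operator on $\Omega=H=\ell^2$ that satisfies the standing assumptions and for which $(p_k)$, started from $p_0=p_1=0$, is unbounded.*

The following facts about (2.1) are standard [2, 4, 5].

**Lemma 3.3.** *Under the standing assumptions, let $(u,p)=\operatorname{Step}(q)$. Then*

$$\|p-u\|\le\gamma L\|q-u\|,\qquad \langle q-p,u-z\rangle\ge\gamma\langle Fu,u-z\rangle\quad\forall z\in\Omega . \tag{3.3}$$

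*For $z\in VI(\Omega,F)$ we have $\langle q-p,u-z\rangle\ge0$ and*

$$\|p-z\|^2\le\|q-z\|^2-(1-\gamma^2L^2)\|q-u\|^2 . \tag{3.4}$$

*If $q_k-u_k\to0$ along a sequence of such steps, then every weak sequential cluster point of $(u_k)$ lies in $VI(\Omega,F)$.*

*Proof.* Let $\nu=q-\gamma Fq-u$. Since $u=P_S(q-\gamma Fq)$, nonexpansiveness of $P_S$ gives the first inequality in (3.3). The second follows from $q-p=\gamma Fu+s\nu$, where $s\ge0$, and $\langle\nu,u-z\rangle\ge0$. For a solution $z$, pseudomonotonicity gives $\langle Fu,u-z\rangle\ge0$. Then (3.4) follows from

$$\|q-z\|^2-\|p-z\|^2=2\langle q-p,u-z\rangle+\|q-u\|^2-\|p-u\|^2 .$$

For the last claim, pass to a subsequence with $u_k\rightharpoonup\bar u\in\Omega$. We may assume $F\bar u\ne0$, so that $\liminf\|Fu_k\|>0$. For $z\in\Omega$, (3.3) gives $\liminf\langle Fu_k,z-u_k\rangle\ge0$. Adding small multiples of $Fu_k$ to $z$, we find $z_k\to z$ with $\langle Fu_k,z_k-u_k\rangle\ge0$ for large $k$. Hence $\langle Fz_k,z_k-u_k\rangle\ge0$, and in the limit $\langle Fz,z-\bar u\rangle\ge0$. Replace $z$ by $\bar u+s(z-\bar u)$, divide by $s$ and let $s\downarrow0$ to obtain (1.1). ∎

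We also use Opial's lemma [23]. It says that a sequence converges weakly if its distance to each point of a nonempty set converges and all its weak sequential cluster points lie in that set.

*Proof of Theorem 3.2.* (i) Write $\mu=\gamma L$, $v_k=p_k-p_{k-1}$, $r_k=\|q_k-u_k\|$ and $e_k=p_{k+1}-u_k$, so that $\|e_k\|\le\mu r_k$. Set

$$R_N^2=\sum_{k=1}^Nr_k^2,\qquad M_N^2=\sum_{k=2}^N\|q_k-u_{k-1}\|^2,\qquad D_N^2=\sum_{k=2}^N\|u_k-u_{k-1}\|^2 .$$

Below, $C$ denotes constants independent of $N$.

Let $n=\lfloor2T\rfloor$. Since $K(k,j)$ is nonincreasing in $k$, we have $(n+1)K(j+n,j)\le T$. Hence $K(k,j)\le2^{-\lfloor(k-j)/n\rfloor}$, and these bounds sum over $k\ge j$ to $2n\le4T$. Moreover $\|v_{k+1}\|\le\phi_k\|v_k\|+(1+\mu)r_k$. Young's convolution inequality yields

$$\Big(\sum_{k\le N}\|v_{k+1}\|^2\Big)^{1/2}\le4T(1+\mu)R_N+C . \tag{3.5}$$

The identities $q_{k+1}-u_k=e_k+\phi_{k+1}v_{k+1}$ and $v_{k+1}=u_k-u_{k-1}+e_k-e_{k-1}$ now give

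$$M_N\le5TR_N+C,\qquad M_N-D_N\le3\mu R_N+C . \tag{3.6}$$

For $k\ge2$, the projection inequality tested at $u_{k-1}$ reads

$$2\gamma\langle Fq_k,u_k-u_{k-1}\rangle\le\|q_k-u_{k-1}\|^2-r_k^2-\|u_k-u_{k-1}\|^2 .$$

Expanding $f(u_k)$ and $f(u_{k-1})$ around $q_k$ by $L$-smoothness, we obtain

$$2\gamma\big(f(u_k)-f(u_{k-1})\big)\le(1+\mu)\|q_k-u_{k-1}\|^2-(1-\mu)r_k^2-\|u_k-u_{k-1}\|^2 .$$

Sum over $k$, and recall that $f$ is bounded below on $\Omega$. By (3.6),

$$(1-\mu)R_N^2\le C+\mu M_N^2+2M_N(M_N-D_N)\le55T^2\mu R_N^2+C(1+R_N).$$

Since $\mu+55T^2\mu<1$, the sequence $(R_N)$ is bounded. By (3.5), $\sum\|v_k\|^2<\infty$.

For a solution $z$, let $\Delta_k=\|p_k-z\|^2-\|p_{k-1}-z\|^2$. As in [24], expanding $\|q_k-z\|^2$ in (3.4) gives $\Delta_{k+1}\le\phi_k\Delta_k+2\|v_k\|^2$. Because $T<\infty$, it follows that $\sum(\Delta_k)_+<\infty$, so $\|p_k-z\|$ converges. Also $p_k-q_k\to0$ and $q_k-u_k\to0$. Lemma 3.3 and Opial's lemma complete the proof of (i).

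(ii) If $\Omega=H$, then $S=H$ in (2.1). With $p_0=p_1=0$ we get

$$p_{m+1}=-\gamma\sum_{j\le m}\Big(\sum_{k=j}^mK(k,j)\Big)Fu_j .$$

The coefficients increase with $m$. Hence the list $p_1,q_1,u_1,p_2,\dots$ has the form (1.2) with nonnegative weights, and these are unbounded. Theorem 3.1 gives a problem on which the list is unbounded. If $(p_k)$ were bounded, then $(q_k)$ and $(u_k)$ would be too. ∎

**Remark 3.1.** If $\sup\phi_k=\phi<1$, then $T\le1/(1-\phi)$. If $\phi_k\to1$, then $T=\infty$. For the nondecreasing factors of [5], the exact condition is therefore $\sup\phi_k<1$. We have not optimized the step bound in (i). Unlike the theorem of [5], part (i) requires $F$ to be a gradient.

When the factors tend to $1$, infinite dimension is unnecessary, and the function values fail to converge to the minimum.

**Theorem 3.3.** *Let $\gamma,L>0$, and let $\phi_k\in[0,1]$ tend to $1$. There are an $L$-smooth pseudoconvex function $f:\mathbb R\to\mathbb R$ with a unique minimizer, and a starting point $p_0=p_1$, such that the sequence $(p_k)$ of Algorithm 3.1 with $\Omega=\mathbb R$ is unbounded. In particular, $\limsup f(p_k)>\min f$. The same statement holds for Nesterov's iteration*

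$$q_k=p_k+\phi_k(p_k-p_{k-1}),\qquad p_{k+1}=q_k-\gamma f'(q_k).$$

Both methods have the form $p_{k+1}=q_k+g(q_k)$. With $w_k=q_k-p_k$, this becomes

$$w_{k+1}=\phi_{k+1}\big(w_k+g(q_k)\big),\qquad q_{k+1}=q_k+g(q_k)+w_{k+1}. \tag{3.7}$$

We call $g$ the force and $w_k$ the speed. The idea is to use narrow bumps of force that the iterates hit on the way toward the minimizer and step over on the way out.

Put $\lambda=\min\{1/8,\gamma L/4\}$, and let $\kappa\in(0,1)$ solve $\kappa^2+2\lambda\kappa=\lambda$.

**Lemma 3.4.** *There are $b<c<0$ and an odd $\lambda$-Lipschitz function $g_0$ with the following properties. It is supported in $[b,-b]$, nonnegative on $(-\infty,0]$, and equal to $\lambda(x-b)$ on $[b,c]$. For $g=g_0$ and $\phi_k\equiv1$, the orbit of (3.7) from $(q,w)=(c,\kappa(c-b))$ eventually moves with a constant speed greater than $2$.*

*Proof.* Begin with the tent $\lambda(d-|x-c|)_+$, where $d=c-b>0$. The orbit from $(c,\kappa d)$ has positive nondecreasing speed. It therefore leaves the tent on the right, with a speed proportional to $d$. Choose $d$ so that this speed is an integer $m\ge1/\lambda$. Translate so that the first iterate to the right of the tent is $0$. Take a prime $n>8\max\{m,|b|\}$.

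For $i=m,\dots,n-1$ proceed as follows. The orbit moves along the integers with speed $i$, which is coprime to $n$. So it reaches a positive multiple of $n$ larger than any used before. Center a tent of height $1$ and half-width $1/\lambda$ there. Neighboring iterates are at distance at least $i\ge1/\lambda$, so the new tent acts on this iterate only. The speed becomes $i+1$, and the next iterate lies $i+2$ further on.

In the end the speed is $n$, and all remaining iterates lie in $1+n\mathbb Z$. The tents are disjoint and lie within $n/8$ of $n\mathbb Z$. Choose $o\in n/4+n\mathbb Z$ to the right of them, and extend the force oddly about $o$. The reflected tents lie within $n/8$ of $n/2+n\mathbb Z$, so the orbit misses them. Finally, translate $o$ to the origin. ∎

Let $\mathcal S_\varepsilon$ be the set of $\lambda$-Lipschitz functions $\sigma$ with $x\sigma(x)\le0$ and $|\sigma(x)|\le\varepsilon e^{-|x|}$ for all $x$. Keep the notation $d=c-b$.

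**Lemma 3.5.** *There is $\varepsilon\in(0,\frac\lambda2\min\{1,d\})$ such that for every $D>0$ there is an index $J$ with the following property. Let $g=g_0+\sigma$ with $\sigma\in\mathcal S_\varepsilon$. Suppose that an orbit of (3.7) satisfies*

$$q_N\le b,\qquad w_N\le0,\qquad \max_{N\le k\le j}q_k=q_j=c$$

*for some $N<j$ with $j\ge J$. Then there is $N'>j$ with $w_{N'}\ge0$ and $q_{N'}\ge\frac12+\max\{D,q_N,\dots,q_{N'-1}\}$.*

*Proof.* The constants below depend only on $g_0$.

*Step 1: the orbit arrives slowly.* We claim that

$$(w_k)_+^2\le2\varepsilon e^{q_k} \tag{3.8}$$

for $k=N$, and for every $k\in(N,j]$ with $\min\{q_{k-1},q_k\}\le b$. This is clear if $w_k\le0$. If $w_k>0$, then $q_k-q_{k-1}\ge w_k>0$, so $q_{k-1}\le b$ and $w_k\le(w_{k-1})_++\varepsilon e^{q_{k-1}}$. Therefore

$$w_k^2-(w_{k-1})_+^2\le2\varepsilon e^{q_{k-1}}(q_k-q_{k-1})\le2\varepsilon\big(e^{q_k}-e^{q_{k-1}}\big),$$

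and (3.8) follows by induction.

*Step 2: the speed at $c$ is almost $\kappa d$.* Let $i$ be the least index with $q_i,\dots,q_j\in(b,c]$. Then $i>N$ and $q_{i-1}\le b$. Thus $0<q_i-b\le\varepsilon+w_i$, and $w_i\le\sqrt{2\varepsilon}$ by (3.8). So $\ell_k=w_k-\kappa(q_k-b)$ satisfies $\ell_i=O(\sqrt\varepsilon)$.

For $i<k\le j$, the speeds $w_k=q_k-q_{k-1}-g(q_{k-1})$ are bounded by a constant. Substituting $g_0(x)=\lambda(x-b)$ in (3.7) and using the equation for $\kappa$, we find

$$\ell_{k+1}=(1-\kappa)\ell_k+O(\varepsilon+1-\phi_{k+1}),\qquad i\le k<j .$$

Consequently

$$|w_j-\kappa d|\le C\sqrt\varepsilon+C\sum_{k\le j}(1-\kappa)^{j-k}(1-\phi_k).$$

The last sum tends to $0$ as $j\to\infty$.

*Step 3: the orbit crosses and travels far.* After some number $r$ of steps, the orbit of Lemma 3.4 has $q>-b$ and $w>2$. These $r$ steps depend continuously on the initial state, on the factors, and on the force in the supremum norm. We can therefore fix $\varepsilon$ so small that, for all large $j$, we have $q_{j+r}>-b$ and $w_{j+r}>2$, while $q_j,\dots,q_{j+r}$ are bounded by a constant.

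From then on, as long as the speed is at least $1$, each step advances by at least $\frac12$. The forces met meanwhile have total size at most $\varepsilon\sum_{l\ge0}e^{-l/2}\le3\varepsilon<\frac14$. Hence

$$w_{j+r+l}\ge2\phi_{j+r+1}\cdots\phi_{j+r+l}-\tfrac14 .$$

For large $j$, the speed thus stays above $1$ for any prescribed number of steps. This gives $N'$. ∎

*Proof of Theorem 3.3.* Fix $\varepsilon$ as in Lemma 3.5. Call $\sigma\in\mathcal S_\varepsilon$ *strict* if it vanishes only at $0$. We construct a strict $\sigma$ for which the orbit of (3.7) with $g=g_0+\sigma$, started from $(q_1,w_1)=(b,0)$, is unbounded.

Suppose that we have a strict $\sigma$ and an index $N$ with

$$q_N\le b,\qquad w_N\le0,\qquad q_N\le q_k-\tfrac12\quad(1\le k<N). \tag{3.9}$$

Initially, take $N=1$ and $\sigma(x)=-\operatorname{sign}(x)\min\{\lambda|x|,\varepsilon e^{-|x|}\}$.

If the orbit for $\sigma$ is unbounded, we are done. Otherwise it exceeds $c$ at some time after $N$. Indeed, if it stayed in a compact subset of $(-\infty,c]$, the force would be at least some $\eta>0$. The speed would eventually be nonnegative, and every later step would advance by at least $\eta$, which is impossible.

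For $0\le s\le\varepsilon$, define

$$\sigma_s(x)=\min\{\sigma(x),\,s+\lambda(x-q_N)_+\}\in\mathcal S_\varepsilon .$$

This function equals $\sigma$ on $[q_N+\frac12,\infty)$, so the orbit up to time $N$ is unchanged. For $s=0$ the orbit stays in $(-\infty,q_N]$ after time $N$, whereas $\sigma_\varepsilon=\sigma$. For every large $j$, the intermediate value theorem therefore gives $s>0$ with $\max_{N\le k\le j}q_k=c$.

The maximum is attained at $k=j$. To see this, suppose that $q_k=c$ with $N<k<j$. Then $w_k\ge-g(q_{k-1})\ge-\lambda d-\varepsilon$ and $g(q_k)\ge\lambda d$. So $q_{k+1}\ge c+\lambda d-\varepsilon>c$, a contradiction.

Take $j$ large enough for Lemma 3.5 with $D=1+\max_{k\le N}|q_k|$. The strict function $\sigma_s$ and the resulting index $N'$ satisfy the mirror image of (3.9), and $|q_{N'}|\ge|q_N|+1$. Since $g_0$ is odd, we may repeat the construction on alternate sides.

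Each stage preserves the orbit already built, and the regions being modified move off to infinity. So the functions stabilize on bounded sets. Their limit is a strict $\sigma$ with an unbounded orbit.

The force $g=g_0+\sigma$ is bounded and $2\lambda$-Lipschitz, and $xg(x)<0$ for $x\ne0$. In particular $p_{k+1}=q_k+g(q_k)$ is unbounded. For Nesterov's iteration, take $f'=-g/\gamma$.

For Algorithm 3.1 we need a function $\psi=-\gamma f'$ with $\psi(q+\psi(q))=g(q)$. Consider the bounded $4\lambda$-Lipschitz functions that vanish at $0$, with the supremum metric. As $4\lambda\le\frac12$, for each such $\psi$ the map $\mathrm{Id}+\psi$ is an increasing bijection that fixes $0$ and has a $2$-Lipschitz inverse. Hence

$$\psi\mapsto g\circ(\mathrm{Id}+\psi)^{-1}$$

maps this complete space into itself and is a contraction with ratio at most $4\lambda$. Its fixed point solves the equation and has the same sign as $g$.

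In both cases $f'$ is $L$-Lipschitz and $xf'(x)>0$ for $x\ne0$. Thus $f$ is pseudoconvex with the unique minimizer $0$. ∎

The obstruction in Theorem 3.1 comes from fixing the weights in advance. One decision based on the iterates is enough to remove it.

**Algorithm 3.2** (accelerated subgradient-extragradient method with a test)

```
Input: γ > 0 and z_1 ∈ H. Set u_0 := z_1 and E_0 := Q_0 := ρ_0 := 0.
for k = 1, 2, ... do
    t_k := (k+5)/6 if no earlier test has failed, and t_k := 1 otherwise
    q_k := (1 − 1/t_k) u_{k−1} + z_k / t_k
    (u_k, p_{k+1}) := Step(q_k)
    z_{k+1} := z_k + t_k (p_{k+1} − q_k)
    E_k := E_{k−1} + ‖z_{k+1} − u_k‖² − ‖z_k − u_k‖²
    Q_k := Q_{k−1} + t_k² ‖q_k − u_k‖²
    ρ_k := max{ρ_{k−1}, ‖u_k − z_1‖}
    test whether E_k + Q_k ≤ ρ_k² / 2
end for
```

Like Algorithm 3.1, each iteration uses two evaluations of $F$ and one projection onto $\Omega$.

**Theorem 3.4.** *Let the standing assumptions hold, and let $0<\gamma L\le\frac12$.*

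*(i) The sequence $(u_k)$ of Algorithm 3.2 converges weakly to a point of $VI(\Omega,F)$.*

*(ii) If $F=\nabla f$ with $f$ convex, then the test never fails, and*

$$f(u_k)-\min_\Omega f\le\frac{18\operatorname{dist}(z_1,VI(\Omega,F))^2}{\gamma(k+5)^2},\qquad k\ge1 .$$

*Proof.* Again write $r_j=\|q_j-u_j\|$ and $e_j=p_{j+1}-u_j$, so that $\|e_j\|\le r_j/2$. Expanding squares gives, for every $z\in H$,

$$\|z_{k+1}-z\|^2+2\sum_{j\le k}t_j\langle q_j-p_{j+1},u_j-z\rangle=\|z_1-z\|^2+E_k . \tag{3.10}$$

The updates also give

$$\begin{aligned}z_j-u_j&=t_j(q_j-u_j)+(t_j-1)(u_j-u_{j-1}),\\ z_{j+1}-u_j&=t_je_j+(t_j-1)(u_j-u_{j-1}).\end{aligned} \tag{3.11}$$

We first prove (ii). Suppose that all tests before the $k$-th have passed. Put $a_j=t_j(t_j-1)$. Then $a_1=0$ and $0\le a_{j+1}-a_j\le t_j/3$ for $j<k$. By (3.3) and convexity,

$$\langle q_j-p_{j+1},u_j-z\rangle\ge\gamma\big(f(u_j)-f(z)\big),\qquad z\in\Omega . \tag{3.12}$$

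Combine (3.11) with (3.12), taking $z=u_{j-1}$ when $j\ge2$. This yields

$$\|z_{j+1}-u_j\|^2-\|z_j-u_j\|^2\le-\tfrac34t_j^2r_j^2+2\gamma a_j\big(f(u_{j-1})-f(u_j)\big).$$

Let $z\in\Omega$ be any point for which $\delta_j=2\gamma(f(u_j)-f(z))\ge0$ for $1\le j\le k$. Set $\Sigma=\sum_{j<k}t_j\delta_j$. Summation by parts gives

$$E_k+\tfrac34Q_k\le\tfrac13\Sigma-a_k\delta_k . \tag{3.13}$$

By (3.10) and (3.12), $\Sigma+t_k\delta_k\le\|z_1-z\|^2+E_k$. Adding these two inequalities, we obtain

$$\tfrac23\Sigma+t_k^2\delta_k+\tfrac34Q_k\le\|z_1-z\|^2 . \tag{3.14}$$

Take for $z$ a point of least value among $u_1,\dots,u_k$. Then (3.13) and (3.14) give

$$E_k+Q_k\le\tfrac13\Sigma+\tfrac14Q_k\le\tfrac12\rho_k^2 .$$

So the $k$-th test passes, and by induction all tests do. Taking for $z$ a minimizer in (3.14) gives the rate.

The proof of (i) has two cases.

*Case 1: some test fails.* From then on $q_k=z_k$ and $z_{k+1}=p_{k+1}$. By (3.4), the distance from $z_k$ to each solution converges, and $r_k\to0$. Lemma 3.3 and Opial's lemma apply.

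*Case 2: no test fails.* Let $z$ be a solution and $R=\|z_1-z\|$. By (3.10) and the test,

$$\|z_{k+1}-z\|^2+Q_k+2\sum_{j\le k}\langle z_j-z_{j+1},u_j-z\rangle\le R^2+\tfrac12\rho_k^2 . \tag{3.15}$$

Every summand on the left is nonnegative by Lemma 3.3.

Put $y_j=z_{j+1}-t_je_j$. By (3.11),

$$u_j=(1-1/t_j)u_{j-1}+y_j/t_j . \tag{3.16}$$

Since $t_1=1$, the point $u_j$ is a convex combination of $y_1,\dots,y_j$. From (3.15) and the Cauchy–Schwarz inequality,

$$\|y_j-z\|\le\|z_{j+1}-z\|+\tfrac12t_jr_j\le\tfrac{\sqrt5}{2}\big(R^2+\tfrac12\rho_j^2\big)^{1/2}\le\tfrac65R+\tfrac45\rho_j .$$

Hence $\rho_k\le\frac{11}5R+\frac45\rho_k$, that is, $\rho_k\le11R$.

It follows that $(u_k)$ is bounded, that $t_kr_k\to0$, and that the series in (3.15) converges for each solution $z$. By Lemma 3.3, all weak sequential cluster points of $(u_k)$ are solutions.

Let $z,z'$ be two such points. Subtracting their series shows that $\langle z_k,z-z'\rangle$ converges. So does $\langle y_k,z-z'\rangle$, because $t_ke_k\to0$. By (3.16) and $\sum1/t_k=\infty$, the sequence $\langle u_k,z-z'\rangle$ converges as well. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. ∎

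**Remark 3.2.** The test cannot be deleted. Without it, Algorithm 3.2 on $\Omega=H$ is an accelerated method with prescribed nonnegative weights, and Theorem 3.1 applies.

## 4. Applications

We apply the results to familiar schemes, with $\Omega=H$.

**Example 4.1** (standard accelerated methods). The following methods have nonnegative, unbounded weights when started from rest:

- Nesterov's method and the heavy ball method, with any constant step and any factors in $[0,1]$ for which $T=\infty$. This includes $\phi_k=k/(k+\alpha)$ for every $\alpha>0$, and $\phi_k=1-k^{-\beta}$ for every $\beta>0$.
- The optimized gradient method of Kim and Fessler [25], run without a final step. Its weights are at least those of Nesterov's method.
- Gradient descent with any prescribed unbounded sequence of positive steps, such as the silver steps of Altschuler and Parrilo [26].

By Theorem 3.1, each of them is unbounded on some solvable smooth pseudoconvex problem in $\ell^2$. The objective can be taken to be an increasing transform of a convex function, as is the Gaussian objective of [5, Example 4.5].

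**Example 4.2** (scheduled restarts). Fix $\alpha>0$ and an infinite sequence of restart times. In Algorithm 3.1, let $\phi_k=i/(i+\alpha)$, where $i$ counts the steps since the last restart.

If the gaps between restarts are at most $N$, then $T\le N$. If some gap exceeds $2n$, it contains $n$ consecutive factors that are at least $n/(n+\alpha)$, and so $T\ge ne^{-\alpha}$.

By Theorem 3.2, some constant step gives convergence on all gradient problems satisfying the standing assumptions exactly when the gaps are bounded. In particular, restarting at the times $2^m$ does not restore convergence.

**Example 4.3** (a finite-horizon bound on the line). Let $L=1$ and consider any method (1.2). Let $A_k$ be the supremum of

$$\max_{i\le k}\frac{|x_i-x_0|}{\operatorname{dist}(x_0,\operatorname{argmin}f)}$$

over $1$-smooth pseudoconvex functions on $\mathbb R$ with minimizers, and over nonoptimal starting points. We claim that

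$$\operatorname{err}_k\ge\frac1{8kA_k+4}. \tag{4.1}$$

Take $x_0=0$ and $f_s'(x)=-\min\{s+x_+,(2-x)_+\}$. For $s\in(0,1]$, the function $f_s$ is pseudoconvex with minimizers $[2,\infty)$. For $s=0$ the iterates stay at $0$.

Fix $j$. If $x_j\le1$ for $s=1$, then $|f_1'(x_j)|\ge1$. Otherwise some $s>0$ gives $x_j=1$, and then $|f_s'(x_j)|=1$. In either case $x_i\ge h_{i,j}$ for all $i>j$. Thus $h_{i,j}\le2A_k$ for $i\le k$, and Theorem 3.1(ii) gives (4.1).

A method of this form with convex error $O(k^{-2})$ must therefore, within $k$ steps on some pseudoconvex problem, move at least a constant multiple of $k$ times its initial distance from the solution set.

Two questions remain open here. One is whether the incompatibility in Theorem 3.1 persists for weights of both signs. The other is whether, for every accelerated method (1.2), a single divergent example exists in finite dimension, as it does for the methods of Theorem 3.3.
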